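# Doubly Exponential Growth of Polytopes under Cuts and Vertex Deletions, and the Worst Case of a Finite Cutting Plane Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cutting plane method of Marcotte and Wu for concave minimization mixes two operations on a polytope: intersecting it with a half-space, and deleting one vertex. We show that the largest number of vertices obtainable from an $n$-simplex by $t$ such operations is $\Theta(t^2)$ for $n=3$, $2^{\Theta(t)}$ for $n=4$, and $2^{2^{\Theta(t)}}$ for every fixed $n\ge5$. We then show that the doubly exponential growth occurs in the method itself. For $f(x)=-\|x\|^2$ in dimension seven, with real data and a worst-case choice of the strictly local minimizers, the number of iterations can be doubly exponential in a power of $1/\epsilon$. An upper bound of the same form is also proved.

## 1. Introduction

We study the cost of finite termination for the problem

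$$(Q)\qquad \min\{f(x)\mid x\in R\},$$

where $f$ is concave and $R\subset\mathbb R^n$ is a polytope. Marcotte and Wu [1] make Tuy's cutting plane method [2] finite by a safeguard. When the cut at a vertex $z$ fails a volume test, they replace the current polytope by the convex hull of its vertices other than $z$. Only finitely many cuts can pass the test, and a deletion creates no vertex. This gives their termination theorem [1, Theorem 3.1], which contains no bound on the number of iterations. We ask what bound can be put into it.

In fixed dimension each operation is harmless alone. By the upper bound theorem [3], $t$ cuts of a simplex give $O(t^{\lfloor n/2\rfloor})$ vertices, and any number of subsequent deletions leaves polynomially many facets. The closest earlier work on deletion is that of Angulo, Ahmed, Dey and Kaibel [4]. Using the dwarfed cubes of [5], they show that one deletion can turn $n^2+1$ facets into $2^n$. That example needs a growing dimension. We know of no earlier superpolynomial lower bound for these operations in fixed dimension.

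Our first result, Theorem 2.1, determines the type of growth when the operations are interleaved.

| Dimension | Maximum number of vertices after $t$ operations on a simplex |
|---|---|
| $n=3$ | $\Theta(t^2)$ |
| $n=4$ | $2^{\Theta(t)}$ |
| fixed $n\ge5$ | $2^{2^{\Theta(t)}}$ |

Our second result, Theorem 3.1, concerns the method of [1] with tolerance $\epsilon\le1$ and small volume threshold $\epsilon/L$. There is a polytope with $O((L/\epsilon)^{1/16})$ vertices, inside a fixed ball of $\mathbb R^7$, on which some run of the method for $f(x)=-\|x\|^2$ takes

$$2^{2^{\Omega((L/\epsilon)^{1/16})}}$$

iterations. The run uses the freedom, left open in [1], to choose any strictly local minimizer.

The construction refines polygons inscribed in a parabola. The identity (4) used for this is essentially the one by which Bach, Disser, Huiberts and Mosis [6] build extended formulations of such polygons from the deformed products of Amenta and Ziegler [7]. Large plane sections of Minkowski sums also appear in [8]. In [6] each multiplication of the number of vertices takes two more dimensions and a new set of inequalities. The new point here is that, with deletions, a bounded number of operations squares the size of the polygon and frees the same dimensions for the next squaring.

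Section 2 treats the growth of polytopes, Section 3 treats the cutting plane method, and Section 4 concludes.

## 2. The Growth of a Polytope under Cuts and Deletions

**Notations.** All cones in this section are convex and polyhedral, and all functionals are linear. The tangent cone of a polytope $P$ at a vertex $z$ is $\operatorname{cone}(P-z)$.

**Definition 2.1** *A cut replaces $P$ by its intersection with a closed half-space. The deletion of a vertex replaces $P$ by the convex hull of the other vertices. $V_n(t)$ is the largest number of vertices of an $n$-dimensional polytope obtained from an $n$-simplex by at most $t$ such operations.*

**Definition 2.2** *Fix a simplex and a linear height function for which it has a unique highest vertex. A sequence of operations is top-down if every deleted vertex is the unique highest vertex at that moment. For a pointed $n$-dimensional cone $C$, the cost $\kappa(C)$ is the least length of a top-down sequence after which there is a unique highest vertex, with tangent cone linearly isomorphic to $C$.*

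Cuts through the highest vertex show that, whenever $C\cap T$ is $n$-dimensional,

$$\kappa(C\cap T)\le\kappa(C)+(\text{number of facets of the cone }T).\tag{1}$$

In particular every cost is finite.

**Definition 2.3** *Cones $G_1,\dots,G_r$ are separated if for each $i$ some functional vanishes on $G_i$ and is positive on $G_j\setminus\{0\}$ for all $j\ne i$.*

In that case each $G_i$ is a face of $T=G_1+\dots+G_r$, so $C\cap G_i$ is a face of $C\cap T$.

The first lemma says that one deletion can move several faces independently in a common direction, however many extreme rays they have.

**Lemma 2.1** *Let $C$ be a pointed $n$-dimensional cone. Let the ray $F_0=\mathbb R_+w$ and $F_1,\dots,F_r$ be faces of $C$, any two of which meet only in $0$. Let $\ell_1,\dots,\ell_r$ be functionals such that the cones*

$$F_i'=\{x+\ell_i(x)w\mid x\in F_i\},\qquad i=1,\dots,r,$$

*together span $\mathbb R^n$. Let $\Theta$ be a finite set of functionals that are positive at $w$ and nonnegative on every $F_i'$. Then there is a pointed cone $C'\supseteq F_1'+\dots+F_r'$ with $\kappa(C')\le\kappa(C)+r+2$ such that*

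*(i) every member of $\Theta$ is nonnegative on $C'$;*

*(ii) if $F_0,F_1',\dots,F_r'$ are separated, then every $F_i'$ is a face of $C'$.*

*Proof.* In case (ii), add to $\Theta$ the separating functionals of $F_1',\dots,F_r'$. For $0\le i\le r$ choose $\nu_i\ge0$ on $C$ whose zero set in $C$ is $F_i$. Choose $\ell_0$ with $\ell_0(w)=-1$, and put

$$q=\min_{0\le i\le r}(\ell_i+M\nu_i),\qquad C'=\operatorname{cone}\{x+q(x)w\mid x\in C\}.$$

The function $q$ is positively homogeneous and superadditive. Let $U$ contain one generator of each extreme ray of $C$ lying in no $F_i$. For large $M$ we have $q=\ell_i$ on $F_i$, and $\theta(v+q(v)w)>0$ for all $\theta\in\Theta$ and $v\in U$.

Write $x\in C$ as $\sum_{i=0}^r x_i+\sum_{v\in U}\mu_vv$ with $x_i\in F_i$ and $\mu_v\ge0$. By superadditivity, for some $\mu\ge0$,

$$x+q(x)w=\sum_{i=1}^r\big(x_i+\ell_i(x_i)w\big)+\sum_{v\in U}\mu_v\big(v+q(v)w\big)+\mu w.$$

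Applying the members of $\Theta$ gives (i) and (ii).

It remains to bound the cost. We may suppose that the highest vertex of the current polytope $P$ is $0$ and that its tangent cone is $C$. Let $\eta$ be minus the height, so that $\eta>0$ on $C\setminus\{0\}$. Put $\zeta=-\ell_0+M'\nu_0$ and $p=\zeta+q$. Then $\zeta(w)=1$ and $p(w)=0$. For large $M'$, $p$ is positive on the other extreme rays of $C$, and hence on $C\setminus F_0$.

For large $a$, the function $\gamma=a\eta-p$ is positive on $C\setminus\{0\}$. It is a maximum of $r+1$ functionals. For small $b>0$, therefore, $r+1$ cuts turn $P$ into $C\cap\{\gamma\le b\}$. Deleting the highest vertex $0$ leaves

$$P'=\operatorname{conv}\{x\in C\mid\gamma(x)=b\}.$$

Where $\gamma=b$ we have $a\eta=b+p$. So $bw/\gamma(w)$ is the unique highest point of $P'$. Its tangent cone is generated by the vectors $x-\gamma(x)w/\gamma(w)$, $x\in C$. Define

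$$Ay=y-\frac{a\eta(y)-\zeta(y)}{\gamma(w)}\,w .$$

Since $\gamma(w)=a\eta(w)$, we have $Aw=w/\gamma(w)$. Thus $A$ is invertible, and $A(x+q(x)w)=x-\gamma(x)w/\gamma(w)$. The tangent cone is therefore $AC'$. ∎

In $\mathbb R^3$ use coordinates $(m,s,y)$ and put $\chi(a)=(1,a,a^2)$. For $N\ge2$ let

$$\Pi_N=\operatorname{cone}\{\chi(j/N)\mid 0\le j\le N\},\qquad S_N=\Pi_N\times\mathbb R_+^{n-3},$$

$$\Delta=\operatorname{cone}\{\chi(0),\ \chi(1),\ (1,\tfrac12,0)\}.$$

Then $\Pi_N\subset\Delta\subset\{y\le s\}$. The cone $\Pi_N$ is defined by $y\le s$ and the *edge inequalities*

$$y-2\sigma s+\sigma^2m-\frac{m}{4N^2}\ge0,\qquad \sigma=\frac{2j-1}{2N},\quad j=1,\dots,N.\tag{2}$$

Any other arithmetic progression of $N+1$ parameters gives a cone linearly isomorphic to $\Pi_N$.

**Lemma 2.2** *Let $n\in\{4,5\}$ and let $C$ be a pointed $n$-dimensional cone. Suppose that a three-dimensional subspace $\Lambda$ has coordinates $(m,s,y)$ in which $C\cap\Lambda$ contains $\Pi_N$ and satisfies (2). Then $\kappa(S_N)\le\kappa(C)+O(1)$, with an absolute constant.*

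*Proof.* Regard $\Delta$ as a subset of $\Lambda$. Then $C\cap\Delta=\Pi_N$. Choose interior points $w_1,\dots,w_{n-3}$ of $C$ that are independent modulo $\Lambda$. Use them as further basis vectors, with coordinates $\omega_1,\dots,\omega_{n-3}$. Choose $\tau>0$ so that $w=w_1+\tau e_y\in C$, where $e_y=(0,0,1)\in\Lambda$.

The cone $\Delta$, the rays $\mathbb R_+w_j$ and the ray $\mathbb R_+w$ are separated by the respective functionals

$$\sum_i\omega_i,\qquad m+y+\sum_{i\ne j}\omega_i,\qquad 2m-y+\tau\sum_i\omega_i .$$

Their sum has $n+1$ generators. By (1), $O(1)$ cuts make $\Pi_N$ and these rays faces.

Apply Lemma 2.1 with direction $w$, all $\ell_i=0$, and $\Theta$ the left sides of (2), which equal $\tau$ at $w$. The resulting cone contains $S_N$ and satisfies (2). The cuts $y\le s$ and $\omega_j\ge0$ turn it into $S_N$. ∎

**Lemma 2.3** *For every sufficiently large multiple $N$ of $6$, with absolute constants,*

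$$\kappa(S_{2N})\le\kappa(S_{3N/2})+O(1)\quad\text{if }n=4,$$

$$\kappa(S_{2N^2})\le\kappa(S_{3N/2})+O(1)\quad\text{if }n=5.$$

*Proof.* First let $n=5$. Use coordinates $(x,h,u)$ with $x=(m,s,y)$, and put $c=1/(2N)$ and $\delta=c^2$. Realize $S_{3N/2}$ as

$$C=\{(x,h,u)\mid x\in\operatorname{cone}\{\chi(j/N)\mid 0\le j\le 3N/2\},\ \ 0\le h\le m+u\}.$$

We make three copies of $\Pi_N$ into faces, shift one of them by half a grid step, and take a section of their sum.

*Three copies.* Put

$$M_1x=(x,0,0),\qquad M_2x=(x,m,0),\qquad M_3x=(\delta x,s,m).$$

Then $C\cap M_i\Delta=M_i\Pi_N$. For $j=1,2,3$ let $s_j=1+j/6$ and $w_j=(\chi(s_j),\frac12,0)\in C$. The vectors $\chi(s_j)$ form a basis of $\mathbb R^3$, so there are functionals $\ell_j$ of norm $O(c)$ with

$$\sum_{j=1}^3\ell_j(x)\chi(s_j)=\big(0,\ (c+\delta)m,\ 2cs+2\delta m\big).$$

The first coordinate shows that $\sum_j\ell_j=0$. Define

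$$M^{(k)}x=M_2x+\sum_{j\le k}\ell_j(x)w_j,\qquad k=0,1,2,3.$$

For large $N$ and each $k$, we claim that the six cones

$$M_1\Delta,\quad M^{(k)}\Delta,\quad M_3\Delta,\quad\mathbb R_+w_j\ \ (j=1,2,3)\tag{3}$$

are separated by the respective functionals

$$h+u,\qquad m-h+2u+\psi_k(x),\qquad m-\delta u,\qquad y-2s_js+s_j^2m+u.$$

Here $\psi_k$ has norm $O(c)$ and makes the second functional vanish on the image of $M^{(k)}$. It exists because the first three rows of $M^{(k)}$ form a matrix $I+O(c)$.

Each functional vanishes on its own cone. As $c\to0$, the generators of the first three cones tend to $(x,0,0)$, $(x,1,0)$ and $(0,s,1)$, where $x=(1,s,y)$ runs over the generators of $\Delta$. All required inequalities are strict in this limit. For example, the last functional takes the values $s_j^2$, $(s_j-1)^2$ and $s_j^2-s_j$ on the generators of the first two cones. It equals $1$ on those of the third, and $(s_i-s_j)^2$ at $w_i$. This proves the claim.

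The sum of the cones (3) for $k=0$ has twelve generators. Hence $O(1)$ cuts make $M_1\Pi_N$, $M_2\Pi_N$, $M_3\Pi_N$ and the three rays faces.

*The shift.* For $k=1,2,3$, apply Lemma 2.1 with $w=w_k$. Move $M^{(k-1)}\Pi_N$ to $M^{(k)}\Pi_N$, and keep $M_1\Pi_N$, $M_3\Pi_N$ and the rays $\mathbb R_+w_j$, $j>k$, fixed. This move has the required form because $M^{(k-1)}$ is injective. The three copies span $\mathbb R^5$, and part (ii) supplies the faces needed for the next application. The set $\Theta$ for the last application is specified below.

Let $C'$ be the final cone. Change coordinates by replacing $(m,s,y)$ with $(m-\delta u,\ s-\delta h,\ y-\delta h)$. The generators of the three copies become

$$\begin{aligned}
A(a)&=(\chi(a),0,0), & a&=0,2c,\dots,1,\\
B(b)&=(\chi(b),1,0), & b&=c,3c,\dots,1+c,\\
\Gamma(\lambda)&=(0,0,-\delta\lambda(1-\lambda),\lambda,1), & \lambda&=0,2c,\dots,1.
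\end{aligned}$$

*The section.* Let $\Lambda=\{h=u=m\}$. If $|a-b|=c$, then

$$\lambda A(a)+(1-\lambda)B(b)+\Gamma(\lambda)=\big(\chi(\lambda a+(1-\lambda)b),1,1\big).\tag{4}$$

The numbers $\lambda a+(1-\lambda)b$ include all multiples of $1/(2N^2)$ in $[0,1]$. Thus $C'\cap\Lambda\supseteq\Pi_{2N^2}$.

A midpoint of this finer grid has the form $\sigma=\rho a+(1-\rho)b$, where $|a-b|=c$ and $\rho\in(0,1)$ is an odd multiple of $c$. Put

$$\theta_\sigma=y-2\sigma s+\sigma^2m-\delta\big[(1-\rho)^2(m-h)+\rho^2h+(c^2-\rho^2)u\big].$$

Substitution gives

$$\begin{aligned}
\theta_\sigma(A(a'))&=(a'-\sigma)^2-(a-\sigma)^2,\\
\theta_\sigma(B(b'))&=(b'-\sigma)^2-(b-\sigma)^2,\\
\theta_\sigma(\Gamma(\lambda))&=\delta\big[(\lambda-\rho)^2-c^2\big].
\end{aligned}$$

These values are nonnegative, because $a$ and $b$ are the even and odd multiples of $c$ nearest to $\sigma$, and $|\lambda-\rho|\ge c$. Moreover $\theta_\sigma(w_3)=(\frac32-\sigma)^2+O(\delta)>0$.

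We may therefore take $\Theta=\{\theta_\sigma\}$ in the last application of Lemma 2.1. On $\Lambda$ we have $\theta_\sigma=y-2\sigma s+\sigma^2m-c^4m$, which is the left side of (2) for $\Pi_{2N^2}$. Lemma 2.2 finishes the case $n=5$.

*The case $n=4$.* Omit the coordinate $u$, the map $M_3$ and the constraint $h\le m+u$. The same steps give a cone $C'$ containing all $A(a)$ and $B(b)$. Its section by $\Lambda=\{h=m/2\}$ contains the midpoints of the pairs with $|a-b|=c$, namely

$$(1,\ e,\ e^2+\delta/4,\ \tfrac12),\qquad e=\tfrac c2,\tfrac{3c}2,\dots,1+\tfrac c2.\tag{5}$$

In the coordinates $(m,\ s-cm/2,\ y-cs)$ on $\Lambda$, these are the generators of $\Pi_{2N}$.

For $\sigma=c,2c,\dots,1$, let $\theta_\sigma=y-2\sigma s+\sigma^2m-\delta h$ if $\sigma/c$ is even. If $\sigma/c$ is odd, use the same formula with $m-h$ in place of $h$. Then $\theta_\sigma$ is nonnegative at all $A(a)$ and $B(b)$, and positive at $w_3$. At the points (5) it equals $(e-\sigma)^2-\delta/4$. Taking $\Theta=\{\theta_\sigma\}$ thus gives the edge inequalities of $\Pi_{2N}$, and Lemma 2.2 applies again. ∎

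**Lemma 2.4** *$V_3(t)=O(t^2)$ and $V_4(t)=2^{O(t)}$. In any dimension, a sequence containing at most $K$ cuts turns a polytope with $V$ vertices into one with at most $V^{2^K}$ vertices.*

*Proof.* A cut creates at most one vertex on each edge, so it turns $V$ vertices into at most $V^2$. A deletion creates none. This proves the last assertion.

Let $n=4$, and let $D$ be the current maximum vertex degree. Deleting $z$ does not change the tangent cone at a vertex not adjacent to $z$. So every new edge, and every facet in a new hyperplane, has all its vertices among the neighbours of $z$. A deletion therefore leaves degrees at most $2D$ and adds at most $D^4$ facets.

A cut adds at most one facet. The vertex figure of an old vertex is a 3-polytope with at most $D$ vertices and $3D$ edges, so its degree after the cut is at most $4D$. A new vertex lies on an old edge. Its degree is one more than the number of 2-faces containing that edge, and so is at most $D$. Thus $D\le4^{t+1}$ throughout. There are $2^{O(t)}$ facets, and hence $2^{O(t)}$ vertices.

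Let $n=3$. Consider the deletion of a vertex $z$ of degree $D$ lying on $\nu$ nontriangular facets. The new facets visible from $z$ project to a subdivision of the vertex figure, a $D$-gon, without additional vertices. There are at most $D-2$ of them. Every other facet lies in an old facet, and the $D-\nu$ triangles at $z$ disappear. So the number of facets increases by at most $\nu-2$, and it suffices to prove $\nu=O(t)$.

Every vertex lies on one of the $p\le t+4$ planes that bound the initial simplex or define earlier cuts. Each of these planes that contains $z$ contains at most two neighbours of $z$. Call such neighbours special. They lie on at most $4p$ of the facets at $z$.

Put $z=0$ and write the inequalities of the remaining planes as $\gamma_j(x)\le1$. Label each point of the vertex figure by the least $j$ maximizing $\gamma_j$. The label classes are disjoint convex sets. Hence the sequence of labels of the neighbours around $z$ has no subsequence $i,j,i,j$ with $i\ne j$. Such a sequence on $p$ symbols has at most $2p-1$ runs of equal symbols [9].

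A nonspecial neighbour lies on the plane of its label. If two consecutive nonspecial neighbours have the same label, that plane meets their common facet at $z$ in an edge joining them. The facet is then a triangle. Therefore $\nu\le6p$. ∎

**Lemma 2.5** *$V_3(t)=\Omega(t^2)$.*

*Proof.* Take a horizontal convex $2D$-gon and a point $z$ above it. Let $q_l$ be its vertex number $2l$, and let $p_l$ be the midpoint of $z$ and vertex number $2l-1$. A small copy of the hull of $z$ and all $p_l,q_l$ is obtained from a simplex by $O(D)$ cuts.

We maintain the following property before round $i$: for every $l\ge i$, the triangle $zp_lq_l$ is a facet, $q_l$ is a lowest vertex, and $z$ and $p_l$ are not lowest. Round $i$ has three operations.

1. Cut horizontally just above the lowest vertices. Each such triangle becomes a quadrilateral $zp_lr_lq_l'$, with $q_l'$ on the edge $zq_l$.
2. Choose $z'$ on the edge $zp_i$, close to $z$. Take a plane that meets the polytope exactly in this edge. Tilt it slightly about $z'$, and use it to cut off $p_i$ and no other vertex.
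3. Delete $z$.

Let $l>i$. The two cuts do not change the degree of $p_l$. Turn the plane of the quadrilateral about its diagonal $p_lq_l'$ until it contains $z'$. Then $z$ passes to the outer side and $r_l$ to the inner side. If $z'$ is close enough to $z$, the other vertices off the quadrilateral stay strictly inside. So $z'p_lq_l'$ is a facet after the deletion, and the property is restored. The vertex $p_l$ has lost the neighbour $z$ and gained $z'$ and $q_l'$.

After $\lfloor D/2\rfloor$ rounds, at least $D/2$ vertices have degree at least $D/2$. There are $\Omega(D^2)$ edges, and by planarity $\Omega(D^2)$ vertices. ∎

**Theorem 2.1** *As $t\to\infty$,*

$$V_3(t)=\Theta(t^2),\qquad V_4(t)=2^{\Theta(t)},\qquad V_n(t)=2^{2^{\Theta(t)}}\ \text{ for fixed }n\ge5.$$

*For $n=4$ and $n=5$ the lower bounds are attained by top-down sequences.*

*Proof.* Lemmas 2.4 and 2.5 give the upper bounds and the case $n=3$.

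For a large integer $E$, let $N$ be the largest multiple of $6$ with $3N/2\le E$. One cut turns $S_E$ into a copy of $S_{3N/2}$. By Lemma 2.3, $\kappa(S_{E'})\le\kappa(S_E)+O(1)$, where $E'=2N\ge5E/4$ if $n=4$, and $E'=2N^2\ge E^{3/2}$ if $n=5$. Iterate this from a fixed large $E$. A vertex with tangent cone $S_E$ has more than $E$ neighbours, so both lower bounds follow.

For $n>5$, view the simplex as an iterated pyramid over a 5-simplex, and let every cut pass through the additional apexes. ∎

## 3. The Number of Iterations of the Cutting Plane Method

We restate Algorithm II of [1] for $\epsilon>0$ and $L>0$.

**Algorithm II**

- *Initialization.* Take a vertex $x^0$ of $R$ and put $R_1=R$.
- *Iteration $k$.*
  1. Stop if $R_k$ is empty. Otherwise choose a strictly local minimizer $z$ of $f$ on $R_k$, and let $x^k$ be the better of $z$ and $x^{k-1}$.
  2. For each neighbour $v_i$ of $z$, let $u_i$ be the point on the ray from $z$ through $v_i$ with $f(u_i)=f(x^k)-\epsilon$.
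  3. Choose a vertex $\pi$ of the system $(u_i-z)^T\pi\ge1$. Let $W_k$ be the convex hull of $z$ and those $v_i$ whose inequality is tight.
  4. If $\operatorname{vol}(W_k)\ge\epsilon/L$, obtain $R_{k+1}$ by the cut $\pi^T(x-z)\ge1$. Otherwise obtain it by deleting $z$.

In [1] the deletion is carried out by adding all "valid cutting planes" for $z$; see [1, Lemma 3.3].

The algorithm cannot make arbitrary cuts or delete arbitrary vertices. We therefore place the sequence of Theorem 2.1 in a small face of a polytope in $\mathbb R^7$, and supply one auxiliary vertex for each cut. Until Theorem 3.2, let $f(X)=-\|X\|^2$ and $0<\epsilon\le1$.

**The construction.** Let $K$ be large. Take a top-down sequence $P_0,\dots,P_K$ in $\mathbb R^5$, padded with redundant cuts if necessary, such that $P_0$ is a simplex and $P_K$ has $2^{2^{\Omega(K)}}$ vertices. Translate it far along the gradient of the height. Then each deleted vertex is the unique vertex farthest from the origin. Let $J$ be the set of steps that are cuts, and write

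$$P_j=P_{j-1}\cap\{g_j^Tx\le a_j\},\qquad\|g_j\|=1,\qquad j\in J.$$

For $X\in\mathbb R^7$, let $\xi(X)$ be the vector of its first six coordinates, and call $d(X)=2-X_7$ its depth. Put

$$o=(0,\dots,0,2),\qquad x^0=(0,\dots,0,-\sqrt{400-\epsilon}).$$

For a small parameter $\sigma$, embed $\mathbb R^5$ by $\iota x=(\sigma x,0,2)$. For $j\in J$ define

$$b_j=\big(\cos(j/K)\,g_j,\ \sin(j/K)\big),\qquad n_j=(b_j,1),$$

$$\varphi_j(X)=n_j^TX-2-\sigma a_j\cos(j/K).$$

The $b_j$ are unit vectors, and

$$\|b_i-b_j\|\ge\frac1{2K}\quad(i\ne j),\qquad\varphi_j(\iota x)=\sigma\cos(j/K)\,(g_j^Tx-a_j).\tag{6}$$

Let $u_{j1},\dots,u_{j7}$ be the vertices of a regular 6-simplex inscribed in $\{\varphi_j=0,\ \|X\|=20\}$, chosen continuously in $\sigma$. Put

$$\gamma=\frac1{2000K^2},\qquad\mu=1+\frac1{32K^2},$$

$$s_j=(1+\gamma)n_j,\qquad v_{ji}=s_j+\gamma(u_{ji}-s_j).$$

Let $Y_j=\{s_j,v_{j1},\dots,v_{j7}\}$ and $Y=\{x^0\}\cup\bigcup_{j\in J}Y_j$. Let $C_j$ be the cone with apex $s_j$ whose edges pass through the $u_{ji}$.

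For $\sigma=0$ the following hold.

- (a) $\varphi_j<0$ on $Y\setminus Y_j$.
- (b) $d>\frac12$ and $\|\xi\|<\mu d$ on $Y$.
- (c) The point $o$ and the points of $Y\setminus Y_j$ are interior to $C_j$.

Indeed, $Y_i$ lies within $25\gamma$ of $n_i$, and $n_i^Tn_j\le2-1/(8K^2)$ for $i\neq j$. This gives (a). Property (b) follows from $(1+25\gamma)/(1-25\gamma)<\mu$. Both properties are immediate for $x^0$.

For (c), the regular simplex has centre $n_j$ and inradius $\sqrt{398}/6>3$. If $\varphi_j(X)\le0$, the ray from $s_j$ through $X$ meets $\{\varphi_j=0\}$ within distance $2\gamma\|X\|/(2\gamma-\varphi_j(X))$ of $n_j$. This is at most $20\gamma$ for $x^0$, and at most $\|X\|<3$ for the other points concerned.

Choose $\beta\in(0,1/9)$ so small that the closed ball of radius $3\beta$ about $o$ is interior to every $C_j$, and

$$\operatorname{vol}\{X\mid\|X\|\le20,\ 0\le d(X)\le\beta\}<\epsilon/L.\tag{7}$$

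The segments from $o$ to the points of $Y$ meet $\{d=\beta\}$ in $O(K)$ points. By (b), there is a six-dimensional polytope

$$Z\subset\{d=\beta,\ \|\xi\|<\mu\beta\}$$

with $O(K)$ vertices that contains these points in its relative interior.

Keep $\beta$ and $Z$ fixed, and take $\sigma>0$ sufficiently small. Then (a)–(c) persist, $\iota P_0$ and $Z$ are interior to every $C_j$, and

$$\operatorname{conv}(\iota P_0\cup Y)\cap\{d=\beta\}\subset\operatorname{relint}Z.\tag{8}$$

Define

$$R=R_1=\operatorname{conv}(\iota P_0\cup Z\cup Y).$$

Call $R_k\cap\{d=0\}$ the *top face*. For $k\in J$ put $R_{k+1}=R_k\cap\{\varphi_k\le0\}$. For every other $k$, including $k>K$, delete a vertex of the top face farthest from the origin. Continue until the top face is empty. By (6), the top face of $R_{k+1}$ is $\iota P_k$ for $k\le K$. The next three lemmas show that Algorithm II can follow this sequence.

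**Lemma 3.1** *For small $\sigma$, every $R_k$ is seven-dimensional and has no edge whose ends lie strictly on opposite sides of $\{d=\beta\}$.*

*Proof.* A point of $R$ of depth $\beta$ is a convex combination of a point of $Z$ and a point of the left side of (8). So $R\cap\{d=\beta\}=Z$. If the point lies on a segment of $R$ with ends strictly on opposite sides, the second weight can be taken positive. Such a segment therefore crosses in $\operatorname{relint}Z$.

No point of $Z$ lies on two of the hyperplanes $\{\varphi_j=0\}$. Indeed, (6) gives $\|b_i+b_j\|\le2(2-\mu)$ for $i\ne j$, so on $Z$

$$\varphi_i+\varphi_j\le2\beta\big(\mu(2-\mu)-1\big)+O(\sigma)<0.$$

Let $Z_k=Z\cap\{\varphi_j\le0\text{ for all }j\in J,\ j<k\}$, and suppose inductively that $R_k\cap\{d=\beta\}=Z_k$. A crossing edge would give a vertex of $Z_k$ in $\operatorname{relint}Z$. That vertex would lie on at least six of the hyperplanes, which is impossible. Hence all vertices of $Z_k$ are vertices of $R_k$, and a deletion in the top face leaves this section unchanged. The induction step for a cut is immediate.

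Finally, $Z_k$ contains a relative neighbourhood of $(0,\dots,0,2-\beta)$, and $x^0\in R_k$. So $R_k$ is seven-dimensional. ∎

**Lemma 3.2** *For small $\sigma$, every vertex of the top face of $R_k$ farthest from the origin is a strictly local minimizer of $f$ on $R_k$.*

*Proof.* The positive constants $c_i$ below may depend on the construction, but not on $\sigma$. Since $R\cap\{d\le\beta\}=\operatorname{conv}(\iota P_0\cup Z)$, on this set we have

$$\|\xi\|\le2d+c_1\sigma.\tag{9}$$

We claim that every vertex outside the top face has depth at least $c_2\sigma$. This holds for $R_1$. It is preserved by deletions, and it holds for new vertices on edges with neither end in the top face.

Suppose that the cut $\varphi_j\le0$ creates a vertex inside an edge $pv$ with $d(p)=0<d(v)$. The point $p$ is the image of a vertex of $P_{j-1}$, and $\varphi_j(p)\ne0$. So (6) gives $|\varphi_j(p)|\ge c_3\sigma$. By induction and Lemma 3.1, $c_2\sigma\le d(v)\le\beta$. Hence (9) gives $|\varphi_j(v)|\le c_4d(v)$. The new vertex has depth

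$$\frac{d(v)\,|\varphi_j(p)|}{|\varphi_j(p)|+|\varphi_j(v)|}\ge\frac{\sigma}{1/c_2+c_4/c_3}.$$

There are at most $K$ cuts, so the claim holds after decreasing $c_2$ at most $K$ times.

For a point $X\in R$ with $c_2\sigma\le d\le\beta$ and small $\sigma$, (9) gives

$$\|X\|^2\le(2d+c_1\sigma)^2+(2-d)^2\le4-3d+2c_1^2\sigma^2<4.$$

On the top face $\|X\|^2\ge4$. So the given vertex maximizes $\|X\|^2$ on the polytope $R_k\cap\{d\le\beta\}$, which is a neighbourhood of it in $R_k$. By strict convexity all maximizers are vertices, and hence are isolated. ∎

**Lemma 3.3** *For small $\sigma$ and $j\in J$, the point $s_j$ is a strictly local minimizer of $f$ on $R_j$. If it is chosen while the incumbent is $x^0$, then step 3 yields the cut $\varphi_j\le0$, and $\operatorname{vol}(W_j)\ge c_0K^{-16}$ for an absolute constant $c_0>0$.*

*Proof.* We have $R\subset C_j$, and the only generating points of $R$ on the boundary of $C_j$ are those of $Y_j$. So $s_j$ is a vertex of $R$ whose neighbours are exactly $v_{j1},\dots,v_{j7}$. By (a), these eight vertices survive all earlier operations. The same description therefore holds in $R_j$.

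Since

$$s_j^T(u_{ji}-s_j)=(1+\gamma)(-2\gamma+O(\sigma))<0,$$

$f$ has positive derivative along all seven edges. Thus $s_j$ is a strictly local minimizer.

Next, $f(x^0)-\epsilon=-400$, so step 2 returns the points $u_{ji}$. The system in step 3 has a single vertex, at which all seven inequalities are tight. The cut is therefore $\varphi_j\le0$.

The set $W_j$ is the simplex $\operatorname{conv}(s_j,u_{j1},\dots,u_{j7})$ scaled by $\gamma$. At $\sigma=0$ that simplex has height $\sqrt2\gamma$ over a base whose volume is an absolute constant. So for small $\sigma$, $\operatorname{vol}(W_j)$ is at least an absolute constant times $\gamma^8$. ∎

**Theorem 3.1** *There is an absolute constant $c>0$ with the following property. Let $0<\epsilon\le1$, and let $L/\epsilon$ be sufficiently large. Then the ball $\{\|X\|\le20\}\subset\mathbb R^7$ contains a full-dimensional polytope with $O((L/\epsilon)^{1/16})$ vertices on which some run of Algorithm II for $f(X)=-\|X\|^2$ takes at least*

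$$2^{2^{c(L/\epsilon)^{1/16}}}$$

*iterations. After $O((L/\epsilon)^{1/16})$ iterations of this run, the current polytope already has at least that many vertices and at least that many facets.*

*Proof.* Use the construction with $K=\lfloor(c_0L/\epsilon)^{1/16}\rfloor$. The point $x^0$ is the unique global minimizer on $R$, so it is a vertex and remains the incumbent.

At an iteration $j\in J$, choose $s_j$. By Lemma 3.3 the volume test succeeds, and the prescribed cut is made.

At any other iteration, choose the prescribed vertex of the top face, as Lemma 3.2 permits. By Lemma 3.1 all its neighbours have depth at most $\beta$. So (7) gives $\operatorname{vol}(W_k)<\epsilon/L$ for every choice of $\pi$, and the vertex is deleted.

Thus $R_{K+1}$ has the face $\iota P_K$, with $2^{2^{\Omega(K)}}$ vertices. The run then spends one iteration on each of them. A seven-dimensional polytope with $V$ vertices has at least $V^{1/7}$ facets, which gives the assertion on facets. ∎

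**Theorem 3.2** *Let $R\subset\mathbb R^n$ have $V$ vertices and diameter $D>0$. Let $f$ be Lipschitz with constant $G$ on the points within distance $1$ of $R$. Put*

$$\alpha=\min\Big\{1,\frac1D,\frac{\epsilon}{GD}\Big\},\qquad K=\Big\lfloor\frac{L\operatorname{vol}(R)}{\epsilon\alpha^n}\Big\rfloor.$$

*Then every run of Algorithm II has at most $(K+1)(V^{2^K}+1)$ iterations.*

*Proof.* We make the volume argument of [1] quantitative. Since $f(z)-f(u_i)\ge\epsilon$,

$$\|u_i-z\|\ge\min\{1,\epsilon/G\}\ge\alpha\|v_i-z\|.$$

So $z+\alpha(W_k-z)$ lies in $R_k\cap\{\pi^T(x-z)\le1\}$. Each cut therefore removes volume at least $\alpha^n\epsilon/L$, and there are at most $K$ cuts. By Lemma 2.4, each of the at most $K+1$ blocks of consecutive deletions has length at most $V^{2^K}$. ∎

**Remark.** Fix $L$, and consider $f=-\|X\|^2$ on polytopes in the ball of Theorem 3.1 with at most $1/\epsilon$ vertices. By the two theorems, the double logarithm of the worst-case number of iterations is $\Omega(\epsilon^{-1/16})$ and $O(\epsilon^{-8})$ as $\epsilon\to0$.

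## 4. Conclusions

A deletion creates no vertices, but it creates edges, and a later cut turns those edges into vertices. This feedback gives quadratic growth in dimension three, exponential growth in dimension four, and doubly exponential growth from dimension five on. Consequently the termination theorem of [1] cannot be strengthened to a bound that holds for all runs and is singly exponential in a polynomial of $1/\epsilon$ and the number of vertices. This is so even for the Euclidean norm in dimension seven.

Theorem 3.1 has two restrictions. It uses a particular choice of strictly local minimizers, so a good selection rule might avoid the bad run. Its data also involve very small numbers, so the bound is in terms of $L/\epsilon$ and the number of vertices, and is not a bound in terms of binary input length. We leave open whether either restriction can be removed.
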